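# Certified Generalization implies Gentle Local Robustness

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model that is robust on most areas of the data space comes with a bound on its true error. We prove converses of this fact. They concern arbitrary distribution-free error bounds computed from a training set and a model, however those bounds were derived. First, for isotropic inputs in dimension $d$, every classifier that a rotation-invariant bound certifies from $n$ examples is stable under random perturbations of relative size $e^{-O(1+n/d)}$. This exponent has the optimal order. Second, for inputs with a density, a shift-invariant bound on the ordinary error also bounds the adversarial error at vanishing radius. By the same argument, no bound converges to the error of the Bayes classifier on all problems. Third, with no symmetry assumption, every bound is matched in the limit by the local robustness bound on a single partition learned from the data. For $b$-bit data, a partition selected for the model matches it with $O(n^2b)$ examples, and this is optimal.

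**Keywords:** Model robustness, generalization, error bound, converse theorem

## 1 Introduction

Xu and Mannor [1] showed that a model generalizes if its loss varies little on each cell of a partition of the data space. Kawaguchi et al. [2] sharpened the uncertainty term of this bound. Than, Phan and Vu [3] observed that one bad cell makes both results vacuous, even for the Bayes classifier, and replaced the worst cell by an average over cells. Their aim was a bound that depends on the trained model, assumes nothing about the learning algorithm, and converges to the true error.

Two questions remain. The bounds of [3] that work well in experiments, including the one that converges to the Bayes error, contain expectations under the unknown distribution. *How much can be certified from the training set and the model alone?* In addition, these results give only sufficient conditions. *Is robustness also necessary, or could a different kind of bound do without it?*

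We study both questions for all distribution-free bounds at once. Our contributions are the following.

- **Certified models are robust to noise.** For isotropic inputs and any rotation-invariant bound $B$, the probability that a perturbation of angle $\theta$ changes a prediction is at most $2B+\theta^{1/5}e^{O(1+n/d)}$. This holds for all classifiers simultaneously, whatever their size or training. The exponential dependence on $n/d$ is necessary.
- **The best limit is an adversarial error.** For shift-invariant bounds, the smallest attainable limit is exactly the adversarial error at vanishing radius. There are problems with Bayes error $0.01$ on which a given bound, invariant or not, reports at least $0.99$ for the Bayes classifier at every sample size.
- **Local robustness is complete.** Whatever a bound certifies, the local robustness bound eventually certifies on a partition that is learned without seeing the model. If some bound always converges to the true error, then so does the local robustness bound of [3].
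- **The cost is polynomial.** For $b$-bit data, matching an $n$-sample bound for all models takes $\Theta(n^2b)$ examples in the worst case.

*Roadmap:* Section 2 gives definitions and related work. Section 3 states the results, and Section 4 concludes. All proofs are in the appendices.

## 2 Backgrounds and related work

*Notations:* $\mathcal Z$ is the instance space, $\mathcal H$ a family of models, and $\ell:\mathcal H\times\mathcal Z\to[0,1]$ a loss. We write $F(P,h)=\mathbb E_{z\sim P}\ell(h,z)$. A sample $S$ is a sequence of instances, with empirical distribution $P_S$, and $F(S,h)=F(P_S,h)$. In classification, $z=(x,y)$, the label set $\mathcal Y$ is finite, and $\ell$ is the 0-1 loss. Throughout, $\delta\in(0,1)$, and $c,C$ are positive absolute constants.

The spaces $\mathcal Z,\mathcal H$ are standard Borel, and the loss and every given bound are Borel. Suprema over Borel subsets of $\mathcal H$ are then universally measurable, which is what "measurable" means below. A statement holds with probability at least $p$ if it holds on a measurable event of probability at least $p$.

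### 2.1 Robustness-based bounds

Let $\Gamma=\{\mathcal Z_1,\dots,\mathcal Z_K\}$ be a partition of $\mathcal Z$. Let $S$ have $N$ examples, of which $n_i$ lie in $\mathcal Z_i$. The local robustness bound of [3] is an uncertainty term plus

$$F(S,h)+\sum_{i:\,n_i>0}\frac{n_i}{N}\,\epsilon_i(h),\qquad \epsilon_i(h)=\sup_{s\in S\cap\mathcal Z_i,\ z\in\mathcal Z_i}|\ell(h,s)-\ell(h,z)|. \tag{1}$$

We mostly use its one-sided form, which is never larger:

$$U(S,\Gamma,h)=\sum_{i:\,n_i>0}\frac{n_i}{N}\sup_{z\in\mathcal Z_i}\ell(h,z).$$

The experiments in [2, 3] build partitions around data points. We account for this as in sample compression [4]. A *decoder* is a measurable rule, fixed in advance for each $N$, that builds a finite partition $\Gamma(S_I,\sigma)$ from a subsample $S_I$ and a binary string $\sigma$. If $|I|=k<N$ and the partition has $K$ cells, put

$$L=\ln\binom Nk+(K+k+2|\sigma|+2)\ln2+\ln\frac1\delta,\qquad \operatorname{unc}(I,\sigma)=\frac kN+\sqrt{\frac L{2N}}.$$

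**Lemma 1.** *For every decoder and every $P$, with probability at least $1-\delta$ over $S\sim P^N$, all $h\in\mathcal H$ satisfy*

$$F(P,h)\le \operatorname{LR}(S,h):=\inf_{I,\sigma}\big[U(S,\Gamma(S_I,\sigma),h)+\operatorname{unc}(I,\sigma)\big].$$

### 2.2 Valid bounds

**Definition 1.** A function $B:\mathcal Z^n\times\mathcal H\to[0,1]$ is a *$\delta$-valid bound* if, for every distribution $P$,

$$\Pr_{S\sim P^n}\big(F(P,h)\le B(S,h)\text{ for all }h\in\mathcal H\big)\ge1-\delta .$$

This expresses the absence of assumptions on the data and on the learning algorithm. It covers VC, empirical Rademacher, margin and compression bounds, and PAC-Bayes bounds when a posterior is viewed as a model. A bound for one deterministic algorithm is covered by giving the value 1 to every model other than its output.

Two of our theorems need a mild condition on the loss.

**Definition 2.** A $[0,1]$-valued function on a metric space is *regular* if it is the maximum of a lower semicontinuous and an upper semicontinuous $[0,1]$-valued function.

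A *continuous-score classifier* returns the smallest label that maximizes continuous scores $s_y(x)$. Neural networks with continuous activations are examples. Such a classifier errs at $(x,y)$ if and only if some larger label has a score above $s_y(x)$, or some smaller label has a score at least $s_y(x)$. The first condition is open and the second is closed, so the loss is regular.

### 2.3 Related work

Xu and Mannor [1] proved that an algorithm generalizes asymptotically if and only if it is *weakly robust*. That notion compares average losses on whole training and test samples. It yields neither a partition nor a radius. Recent work seeks computable certificates for unmodified networks [5, 6]. Other work exhibits settings where broad families of bounds cannot be tight [7, 8]. We instead determine what a small bound implies about the model.

The law of robustness of Bubeck and Sellke [9] says that robust interpolation needs many parameters. Our Theorem 1 says that certification needs robustness, for any number of parameters. Averaging over random rotations is a standard route to lower bounds for equivariant learners [10, 11, 12]. Our added ingredient is a tail bound that gives a dimension-free radius. It uses an inequality of Barthe, Cordero-Erausquin, Ledoux and Maurey [13]. Theorem 3 is close in spirit to Talagrand's link between the translates of a function and its Riemann measurability [14].

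Adams and Nobel [15] showed that a VC class is approximated by a finite partition. Van Handel [16] proved that separable universal Glivenko–Cantelli classes have finite bracketing numbers. Their approximations are uniform over the class, but depend on the true distribution. In Theorem 4 the class need not satisfy a uniform law of large numbers, and the partition is learned.

The birthday argument in Lemma A.1 comes from testable learning [17, 18], and also appears in [19, 20]. In particular, Dughmi and Pour [19] find a quadratic overhead for *learners* that compete with certifiable error rates. Blum and Langford [21] showed that one description-length bound recovers several standard bounds, whereas Theorem 5 covers all valid bounds. Its proof borrows random playouts from online learning [22] and short fingerprints from the container method [23]. Finite planes were used as obstructions to small partitions in [24].

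## 3 Certified generalization and local behaviors

We begin with bounds that have no preferred coordinates, where robustness has its usual geometric meaning. We then turn to arbitrary bounds.

### 3.1 Random perturbations

Consider classification on $\mathbb R^d$, $d\ge3$. Call the inputs *isotropic* if their law is rotation invariant, as for a standard Gaussian or the uniform law on a sphere. The labels may depend on the inputs in any way. Let $x'$ be uniform among the points of norm $\|x\|$ at angle $\theta$ from $x$, and define

$$\operatorname{Sen}_\theta(h)=\Pr\big(h(x')\ne h(x)\big).$$

This is a geometric counterpart of the average-case robustness in [3]. A bound is *rotation invariant* if $\mathcal H$ is closed under rotations and $B(S,h)$ is unchanged when the inputs in $S$ and the classifier $h$ are rotated together. VC bounds and Frobenius-norm bounds for fully connected networks have this property.

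**Theorem 1 (Certified models are robust).** *Let $B$ be $\delta$-valid and rotation invariant, and let $P$ have isotropic inputs. With probability at least $1-2\delta$ over $S\sim P^n$, for all $h\in\mathcal H$ and all $\theta\in(0,1]$,*

$$\operatorname{Sen}_\theta(h)\le 2B(S,h)+C\,\theta^{1/5}\left(\frac{|\mathcal Y|^n}{\delta}\right)^{5/d}. \tag{2}$$

*If $B$ is not invariant, the same holds when $P$ is first rotated uniformly at random, with the probability taken over both the rotation and $S$.*

The model may be trained on $S$, and no smoothness of the model or of the labels is assumed. When $n=O(d)$, a small certificate forces stability against noise whose norm is a constant fraction of the norm of the input.

**Remark 1.** A related statement needs no certificate. Suppose a learning algorithm is rotation equivariant in distribution, as is gradient descent on a fully connected network with i.i.d. centered Gaussian initialization. With probability at least $1-\delta$, the error of its output on perturbed inputs exceeds its clean error by at most the last term of (2).

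#### 3.1.1 Tightness

**Theorem 2.** *Let $d\ge3$, $n\ge C(d+\ln(1/\delta))$ and $\theta=e^{-cn/d}$. There are a binary problem $P$ with inputs uniform on the sphere, a rotation-invariant $\delta$-valid bound $B$, and a classifier $h$ such that $B(S,h)\le0.1$ almost surely and $\operatorname{Sen}_\theta(h)\ge0.4$.*

Thus, for fixed accuracy, confidence and number of labels, the radius that certification forces is $e^{-\Theta(n/d)}$ once $n/d$ is large.

### 3.2 Adversarial perturbations

For classification on $\mathbb R^d$, $d\ge1$, define the adversarial error at vanishing radius:

$$\operatorname{Adv}(P,h)=\lim_{r\downarrow0}\ \Pr\big(h(x')\ne y\text{ for some }x'\text{ with }\|x'-x\|<r\big).$$

Let $P_t$ be the law of $(x+t,y)$ and let $h_t(x)=h(x-t)$. *Shift invariance* of a bound is defined like rotation invariance.

**Theorem 3 (The best limit).** *Let $h$ be a continuous-score classifier whose shifts form a Borel family in $\mathcal H$. Assume that the inputs of $P$ have a density.*

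1. *For every $\delta$-valid bound $B$ and Lebesgue-almost every $t$,*
$$\Pr_{S\sim P_t^n}\big(B(S,h_t)\ge\operatorname{Adv}(P,h)\big)\ge1-\delta .$$
*If $B$ is shift invariant, this holds at $t=0$.*
2. *A shift-invariant local robustness bound on a grid converges almost surely to $\operatorname{Adv}(P,h)$.*

So local robustness on a grid has the best possible limit among shift-invariant bounds, for each such pair $(P,h)$.

#### 3.2.1 Vacuousness for the Bayes optimal classifier

Fix $\varepsilon\in(0,1/2)$ and a closed nowhere dense set $A\subset[0,1]$ of length $1-\varepsilon$. Let $x$ be uniform on $[0,1]$, and let $y$ be $\mathbf 1_A(x)$ flipped with probability $\varepsilon$. The Bayes classifier $h^*=\mathbf 1_A$ has error $\varepsilon$. It has the continuous scores $0$ for class 1 and $\operatorname{dist}(x,A)$ for class 0, with ties going to class 1. Every point of $A$ is on the decision boundary, so $\operatorname{Adv}(P,h^*)\ge1-\varepsilon$. Theorem 3 gives the following.

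**Corollary 1.** *Let $(B_n)$ be any $\delta$-valid bounds for the shifts of $h^*$. For almost every $t$, the Bayes classifier of $P_t$ has error $\varepsilon$, and yet for every $n$ we have $B_n(S,h^*_t)\ge1-\varepsilon$ with probability at least $1-\delta$.*

The convergence to the Bayes error in [3] uses a partition and local means that depend on $P$. Corollary 1 shows that such knowledge cannot in general be removed.

### 3.3 Arbitrary bounds

A bound without symmetry can favor a particular irregular model, so no fixed geometry can describe it. A suitable geometry can, however, be learned.

**Theorem 4 (Completeness).** *Let $\mathcal Z$ be a $\sigma$-compact metric space, and let every $\ell(h,\cdot)$ be regular. For any sequence $(B_n)$ of $\delta$-valid bounds there is a rule that builds, from the first $\lfloor\sqrt N\rfloor$ examples, a partition $\Gamma_N$ with at most $1+\ln N$ cells and the following property. For every $P$, $h$ and $a$, if $\Pr_{S\sim P^n}(B_n(S,h)\le a)>\delta$ for some $n$, then*

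$$\limsup_{N\to\infty}U(S_N,\Gamma_N,h)\le a\quad\text{almost surely},$$

*where $S_N$ consists of the first $N$ terms of an i.i.d. sequence from $P$.*

The rule knows neither $P$ nor $h$, and its uncertainty term tends to zero. No constant factor is lost. For classifiers we recover the robustness term of [3] itself.

**Corollary 2.** *Let $\mathcal H$ consist of continuous-score classifiers on a $\sigma$-compact metric space. Suppose that some $\delta$-valid bounds satisfy $B_n(S,h)\to F(P,h)$ in probability for all $P$ and $h$. Then there is a rule that builds a partition with $(\ln N)^{O(|\mathcal Y|)}$ cells from $\lfloor\sqrt N\rfloor$ unlabeled inputs, such that for all $P$ and $h$,*

$$\sum_{i:\,n_i>0}\frac{n_i}N\,\epsilon_i(h)\to0\quad\text{almost surely}.$$

Conversely, given such a rule, (1) plus the uncertainty term bounds the true error by Lemma 1 and converges to it. Gentle local robustness on a learned partition is therefore necessary and sufficient for bounds that always converge to the true error.

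**Remark 2.** Theorem 4 needs some regularity. Let $P$ be uniform on $[0,1]$ and let $\ell(h,z)=\mathbf 1\{z-h\in\mathbb Q\}$ for $h\in[0,1]$. This class has VC dimension one, so a VC bound tends to zero. But almost every coset of $\mathbb Q$ meets every cell of positive measure in a given finite partition. By Fubini's theorem, $U\to1$ almost surely for almost every $h$.

#### 3.3.1 Finite samples

We now let the partition be selected for the model, as Lemma 1 allows. Say that the problem has *resolution $b$ at accuracy $\varepsilon$*, for an integer $b\ge1$, if there is a Borel map $\pi$ from $\mathcal Z$ to a set $\mathcal Z_0\subseteq\mathcal Z$ of at most $2^b$ points with $|\ell(h,z)-\ell(h,\pi z)|\le\varepsilon$ for all $h,z$. This always holds for instances stored in $b$ bits. For $\Lambda$-Lipschitz losses on the unit ball of $\mathbb R^d$, it holds with $b=O(d\ln(2+\Lambda/\varepsilon))$.

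**Theorem 5.** *Assume resolution $b$ at accuracy $\varepsilon\in(0,1)$, and let $B$ be a $\delta$-valid bound for $n$ examples. If*

$$N\ge C\big(n^2b\,\varepsilon^{-4}\ln(2/\varepsilon)+\varepsilon^{-2}\ln(1/\delta)\big),$$

*then there is a decoder, using at most $1+1/\varepsilon$ cells, with the following property. For every $P$, with probability at least $1-4\delta$ over $S\sim P^N$,*

$$\operatorname{LR}(S,h)\le B(S_{1:n},h)+2/n+6\varepsilon\quad\text{for all }h\in\mathcal H .$$

#### 3.3.2 Tightness

**Theorem 6.** *Let $n\ge32\ln(2/\delta)$, and let $b$ be a multiple of 4 with $2^{b/4}\ge n^2/\delta$. There are a problem with $|\mathcal Z|=2^b$, a distribution $P$ and a $\delta$-valid bound $B$ with the following property. For every decoder and every $N$ with $n\le N\le cn^2b/\ln(2/\delta)$, with probability at least $1-2\delta$, all models have $B(S_{1:n},h)=1/4$ while some model has $\operatorname{LR}(S,h)\ge3/4$.*

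## 4 Conclusion

Robustness was introduced as one sufficient condition for generalization. We have shown that distribution-free certificates also imply it. With symmetry, they imply robustness to input perturbations. Without symmetry, they imply robustness on a partition learned from the data.

The results have limitations. Theorem 1 assumes isotropic inputs, and its constants are too large for numerical use. Theorems 3 and 4 concern a fixed model, and $\operatorname{Adv}$ exceeds the true error only when the decision boundary has positive probability. The partitions in Section 3.3 involve optimization over $\mathcal H$, so they may be expensive to compute.

Two directions seem natural. One is to extend Theorem 1 to anisotropic inputs, with an effective dimension in place of $d$. The other is to decide when an efficiently computable bound has an efficiently computable matching partition.

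## Appendix A Two basic lemmas

**Proof of Lemma 1.** Fix $(I,\sigma)$ and condition on $S_I$. Let $\mathcal C$ be a union of cells. Hoeffding's inequality for the other $N-k$ examples gives

$$P(\mathcal C)-P_S(\mathcal C)\le\operatorname{unc}(I,\sigma) \tag{3}$$

except with probability $e^{-L}$. There are $2^K$ unions, and

$$\sum_{I,\sigma}2^Ke^{-L}=\delta\sum_{I,\sigma}\binom N{|I|}^{-1}2^{-|I|-1}\,2^{-2|\sigma|-1}\le\delta . \tag{4}$$

So with probability at least $1-\delta$, (3) holds for all $I,\sigma,\mathcal C$. Put $c_i=\sup_{\mathcal Z_i}\ell(h,\cdot)\in[0,1]$. Then

$$F(P,h)-U\le\sum_ic_i\big(P(\mathcal Z_i)-n_i/N\big)\le\max_{\mathcal C}\big(P(\mathcal C)-P_S(\mathcal C)\big)\le\operatorname{unc}(I,\sigma).\qquad\square$$

The next lemma says that a valid bound also controls the loss on a large fresh sample, even for a model chosen after seeing that sample. For $D\in\mathcal Z^n$ define

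$$\rho_m(D,P)=\mathbb E_{W\sim P^m}\ \sup_{h\in\mathcal H}\big[F(W,h)-B(D,h)\big].$$

**Lemma A.1.** *Let $B$ be $\delta$-valid and $D\sim P^n$. Then*

(a) $\Pr\big(\rho_{n^2}(D,P)>2/n\big)\le3\delta$;

(b) $\Pr\big(\inf_m\rho_m(D,P)>0\big)\le\delta$.

*Proof.* Let $m\ge n^2$, and let $\Phi(D,W)$ be the supremum in the definition of $\rho_m$. Draw $Y\sim P^{n+m}$ and a sequence $J$ of $n$ independent uniform indices. Given $Y$, the sample $Y_J$ is i.i.d. from $P_Y$. By validity, $F(Y,h)\le B(Y_J,h)$ for all $h$, except with probability $\delta$.

The indices are distinct with probability at least $1-n^2/(2m)$. Given this event, $Y_J$ and the rest of $Y$ are independent samples $D\sim P^n$ and $W\sim P^m$. Since $F(Y,h)\ge F(W,h)-n/m$,

$$\Pr\big(\Phi(D,W)>n/m\big)\le\frac{\delta}{1-n^2/(2m)} .$$

Changing one point of $W$ changes $\Phi$ by at most $1/m$. By McDiarmid's inequality, $\rho_m(D,P)>n/m+s$ implies $\Pr_W(\Phi>n/m)\ge1-e^{-2ms^2}$. Therefore

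$$\Pr\big(\rho_m(D,P)>n/m+s\big)\le\frac{\delta}{(1-n^2/(2m))(1-e^{-2ms^2})}.$$

For (a), take $m=n^2$ and $s=1/n$. For (b), take $s=m^{-1/3}$ and let $m\to\infty$. This gives $\Pr(\inf_m\rho_m>\eta)\le\delta$ for every $\eta>0$. $\square$

## Appendix B Proofs for random perturbations

Let $\mu$ be the Haar probability measure on $SO(d)$. We use the following case of the Brascamp–Lieb inequalities on $SO(d)$ in [13]. If $f_1,\dots,f_J$ are nonnegative measurable functions of pairwise disjoint sets of columns of a matrix with law $\mu$, then

$$\mathbb E\prod_if_i\le\prod_i\big(\mathbb Ef_i^2\big)^{1/2}. \tag{5}$$

By a change of basis, (5) also applies to functions of the restrictions of the matrix to mutually orthogonal subspaces.

For $g\in SO(d)$, let $P_g$ be the law of $(gx,y)$. For a classifier $h$, put

$$\Delta(g)=\Pr_{P_g}\big(h(x')\ne y\big)-F(P_g,h).$$

**Lemma B.1.** *If $P$ has isotropic inputs, then for every measurable classifier $h$ and all $\theta,\varepsilon\in(0,1]$,*

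$$\mu\{g:\Delta(g)>\varepsilon\}\le\big(2^{37}\theta/\varepsilon^5\big)^{d/24}.$$

*Proof.* Put $\tau=2^{13}\theta/\varepsilon^5$. We may assume $\tau\le1$. Let $p_y(x)=P(y\mid x)$, and let $R$ have the law of $\|x\|$. For an orthonormal pair $(e,e')$ define

$$\phi_g(e,e')=\mathbb E_R\sum_yp_y(g^{-1}Re)\Big[\mathbf 1\{h(Re)=y\}-\mathbf 1\{h(Re\cos\theta+Re'\sin\theta)=y\}\Big].$$

Then $|\phi_g|\le1$, and $\Delta(g)$ is the mean of $\phi_g$ over a uniform pair. For a subspace $E$, let $\Delta_E(g)$ be its mean over a uniform pair in $E$. This depends only on the restriction of $g^{-1}$ to $E$. We use subspaces of dimension

$$j=\min\{d,\ 2\lceil23/\varepsilon^2\rceil\},\qquad\text{so that }3\le j\le48/\varepsilon^2 .$$

*Step 1: for fixed $E$, we have $\mu\{\Delta_E>\varepsilon/2\}\le\tau^{j-2}$.*

Replace $g^{-1}$ by $g^{-1}o$, where $o$ is an independent uniform rotation of $E$, and condition on $g$. For fixed $R$, define $u_y(e)=\mathbf 1\{h(Re)=y\}$ and $v_y(e)=p_y(g^{-1}Re)$ on the unit sphere of $E$. Let $T$ be the operator that averages over points at angle $\theta$ on this sphere. The quantity to bound is

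$$\mathbb E_R\sum_y\langle(1-T)u_y,\ v_y\circ o\rangle .$$

In $L^2$ of the sphere, $\sum_y\|u_y\|\|v_y\|\le1$ by the Cauchy–Schwarz inequality.

The spaces of spherical harmonics of degree $k=0,1,\dots$ are absolutely irreducible and pairwise inequivalent under $SO(j)$. Their dimensions satisfy $N_k\ge\binom{k+j-2}{j-2}\ge(k/j)^{j-2}$. The operator $T$ acts on degree $k$ as a scalar $\lambda_k\in[-1,1]$. On each great circle, a harmonic of degree $k$ is a trigonometric polynomial of degree at most $k$. Averaging Parseval's identity over great circles gives

$$1-\lambda_k\le\max_{0\le l\le k}(1-\cos l\theta)\le k^2\theta^2/2 .$$

Let $k_0=\sqrt{\varepsilon/2}/\theta$. The degrees $k\le k_0$ contribute at most $\varepsilon/4$, for every $o$. For the other degrees, write $u_{y,k},v_{y,k}$ for the components of degree $k$. Schur orthogonality gives

$$\mathbb E_o\Big(\sum_{k>k_0}(1-\lambda_k)\langle u_{y,k},v_{y,k}\circ o\rangle\Big)^2=\sum_{k>k_0}\frac{(1-\lambda_k)^2\|u_{y,k}\|^2\|v_{y,k}\|^2}{N_k}\le4\Big(\frac j{k_0}\Big)^{j-2}\|u_y\|^2\|v_y\|^2 .$$

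By Minkowski's inequality over $y$ and $R$, their total contribution has second moment at most $4(j/k_0)^{j-2}$. By Chebyshev's inequality, it exceeds $\varepsilon/4$ with probability at most $64\varepsilon^{-2}(j/k_0)^{j-2}$. This is at most $\tau^{j-2}$, because $j/k_0\le68\theta/\varepsilon^3$.

*Step 2: for fixed $g$ with $\Delta(g)>\varepsilon$, a uniform $E$ has $\Delta_E(g)\le\varepsilon/2$ with probability at most $1/4$.*

This is trivial if $j=d$. Otherwise put $s=j/2$, and let $E$ be spanned by the first $j$ columns of a Haar matrix. Let $\phi_i$ be the value of $\phi_g$ on columns $2i-1$ and $2i$. Then $s\Delta_E=\mathbb E[\sum_{i\le s}\phi_i\mid E]$. Jensen's inequality, (5) and Hoeffding's lemma give

$$\mathbb E\,e^{-ts(\Delta_E-\Delta)}\le\prod_{i\le s}\big(\mathbb E\,e^{-2t(\phi_i-\Delta)}\big)^{1/2}\le e^{st^2}.$$

Taking $t=\varepsilon/4$ bounds the probability by $e^{-j\varepsilon^2/32}\le1/4$.

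*Step 3: many subspaces.*

Let $J=\lfloor d/j\rfloor$, and draw mutually orthogonal subspaces $E_1,\dots,E_J$ uniformly and independently of $g\sim\mu$. Consider the event that $\Delta_{E_i}(g)>\varepsilon/2$ for at least $J/2$ indices.

Given any $g$ with $\Delta(g)>\varepsilon$, this event has probability at least $1/2$, by Step 2 and Markov's inequality. Given the subspaces, it has probability at most $2^J\tau^{(j-2)J/4}$, by Step 1, (5) and a union bound over sets of indices. Since $(j-2)J\ge jJ/3\ge d/6$ and $J+1\le d$,

$$\mu\{\Delta>\varepsilon\}\le2^{J+1}\tau^{(j-2)J/4}\le2^d\tau^{d/24}=(2^{24}\tau)^{d/24}.\qquad\square$$

**Proof of Theorem 1.** Put $\alpha=\delta|\mathcal Y|^{-n}$ and

$$G_S=\{g:F(P_g,h)\le B(S,h)\text{ for all }h\}.$$

Draw $g\sim\mu$ and then $S\sim P_g^n$. Validity gives $\Pr(g\notin G_S)\le\delta$. By isotropy, the inputs of $S$ are independent of $g$. Given the inputs, there are $|\mathcal Y|^n$ possible sets $G_S$. The probability that $g$ lies in one of those with measure below $\alpha$ is at most $|\mathcal Y|^n\alpha=\delta$. Hence

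$$\Pr\big(\mu(G_S)\ge\alpha\big)\ge1-2\delta .$$

If $B$ is invariant, then $G_{gS}=gG_S$, so this also holds for $S\sim P^n$.

Suppose that $\mu(G_S)\ge\alpha$, and take any $h$ and $\theta$. Let $\varepsilon=200\,\theta^{1/5}\alpha^{-5/d}$. If $\varepsilon>1$ there is nothing to prove. Otherwise Lemma B.1 gives $\mu\{\Delta>\varepsilon\}<\alpha^{25/24}<\alpha$. So some $g\in G_S$ has $\Delta(g)\le\varepsilon$. The distributions $P_g$ and $P$ have the same input law, and therefore

$$\operatorname{Sen}_\theta(h)\le\Pr_{P_g}(h(x)\ne y)+\Pr_{P_g}(h(x')\ne y)=2F(P_g,h)+\Delta(g)\le2B(S,h)+\varepsilon.\qquad\square$$

**Proof of Remark 1.** In the same experiment, condition on the inputs and on the internal randomness of the algorithm. At most $|\mathcal Y|^n$ outputs remain possible. By Lemma B.1 and a union bound, all of them have $\Delta(g)\le\varepsilon$ with probability at least $1-\delta$. Equivariance transfers the statement from $P_g$ to $P$. $\square$

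**Proof of Theorem 2.** Let $q=\lceil20/\theta\rceil$. Cut the real line into half-open intervals at the points $i/q$, $|i|\le10q$, and give each interval a binary label. For a unit vector $v$, let $h_v(x)$ be the label of the interval containing $\sqrt d\langle v,x\rangle$.

On $2n$ inputs, the predictions are determined by at most $42nq$ halfspace conditions on $v$. So the growth function satisfies $\Pi(2n)\le(42enq/d)^d$. By the Vapnik–Chervonenkis inequality [25],

$$B(S,h)=\min\Big\{1,\ F(S,h)+\sqrt{8\ln(4\Pi(2n)/\delta)/n}\Big\}$$

is $\delta$-valid for $\{h_v\}$. It is rotation invariant. For small $c$ and large $C$, the square root is at most $0.1$. Let $h=h_v$ for some $v$, and let $P$ have labels $y=h(x)$. Then $B(S,h)\le0.1$.

It remains to choose the labels of the intervals. We have $x-x'=2\sin(\theta/2)\,w$ with $w$ uniform on the sphere, and $2\sin(\theta/2)\ge10/q$. The density of $\sqrt d\langle v,w\rangle$ is at most $1/2$. So $\sqrt d\,|\langle v,x-x'\rangle|>1/q$ with probability at least $0.9$. By Chebyshev's inequality, $\sqrt d\,|\langle v,x\rangle|<10$ with probability at least $0.99$. When both hold, $x$ and $x'$ fall in different intervals. Independent fair labels thus give expected sensitivity at least $0.445$, so some labelling has $\operatorname{Sen}_\theta(h)\ge0.4$. $\square$

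## Appendix C Proofs for adversarial perturbations

Write $|E|$ for Lebesgue measure, and put $f^*(x)=\lim_{r\downarrow0}\sup_{\|x'-x\|<r}f(x')$. The next lemma is a version of Steinhaus's convolution argument.

**Lemma C.1.** *Let $f$ be regular on $\mathbb R^d$, and let $t_1$ be a density point of a bounded Borel set $E$. Then for almost every $x$,*

$$\operatorname*{ess\,sup}_{t\in E}f(x-t)\ge f^*(x-t_1).$$

*Proof.* Fix a rational $a$, and let $M$ be the set of $x$ at which the left side is at most $a$. It suffices to show that $f^*(x-t_1)\le a$ for almost every $x\in M$.

The function $\kappa(w)=|E\cap(M-w)|$ is continuous. By Fubini's theorem,

$$\int_{\{f>a\}}\kappa(w)\,dw=\int_M|\{t\in E:f(x-t)>a\}|\,dx=0 .$$

So $f\le a$ almost everywhere on the open set $O=\{\kappa>0\}$.

Write $f=\max(f_1,f_2)$, with $f_1$ lower and $f_2$ upper semicontinuous. The set $O\cap\{f_1>a\}$ is open and null, hence empty. On $O$ we thus have $f^*\le\max(a,f_2)\le\max(a,f)$. So $f^*\le a$ almost everywhere on $O$.

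Finally, if $x$ is a density point of $M$, then $t_1$ is a density point of both $E$ and $M-(x-t_1)$. Hence $x-t_1\in O$. Almost every point of $M$ is a density point, which finishes the proof. $\square$

**Proof of Theorem 3.** Let $f=\ell(h,\cdot)$, and form $f^*$ separately for each label. Then $A:=\operatorname{Adv}(P,h)=\mathbb E_Pf^*$. This number is unchanged when $P$ and $h$ are shifted together.

*Part 1.* Suppose the claim fails. Then there are $a<A$, $\eta>0$ and a Borel set $E_0$ of positive measure such that

$$\Pr_{D\sim P_t^n}\big(B(D,h_t)\le a\big)>\delta+\eta\qquad(t\in E_0).$$

After shifting $P$ and $h$ together, we may assume that every ball around $0$ meets $E_0$ in positive measure. Translation is continuous in $L^1$. So there is $r>0$ such that, for $\|t\|<r$, the total variation distance between $P_t$ and $P$ is at most $\min\{\eta/n,(A-a)/2\}$.

Let $E_1=\{t\in E_0:\|t\|<r\}$. For $t\in E_1$ and $D\sim P^n$, the event $B(D,h_t)\le a$ has probability greater than $\delta$. By Lemma A.1(b), it meets the event $\inf_m\rho_m(D,P)\le0$ with positive probability. By Fubini's theorem there is a fixed $D$ such that

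$$\inf_m\rho_m(D,P)\le0\quad\text{and}\quad E=\{t\in E_1:B(D,h_t)\le a\}\text{ has positive measure}. \tag{6}$$

Let $w_1,w_2,\dots$ be i.i.d. from $P$, and put

$$M_j=\operatorname*{ess\,sup}_{t\in E}\sum_{i\le j}\ell(h_t,w_i).$$

Condition on $w_1,\dots,w_j$ and fix $\gamma>0$. The set $E'$ of $t\in E$ at which the sum exceeds $M_j-\gamma$ has positive measure. Choose a density point $t_1\in E'$. Since the inputs have a density, Lemma C.1 gives

$$\mathbb E[M_{j+1}\mid w_1,\dots,w_j]\ge M_j-\gamma+\mathbb E_Pf^*(x-t_1,y)\ge M_j-\gamma+\frac{A+a}2 .$$

Letting $\gamma\downarrow0$ and summing gives $\mathbb EM_m\ge m(A+a)/2$. Hence $\rho_m(D,P)\ge(A-a)/2$ for every $m$, which contradicts (6).

If $B$ is shift invariant, the probability in the statement does not depend on $t$.

*Part 2.* Let $x_1$ be the first input and $s=\lceil\ln N\rceil$. Cut $x_1+[-s,s)^d$ into cubes of side $1/s$, add the complement as one more set, and take products with single labels. The resulting bound $U+\operatorname{unc}$ is shift invariant, and $\operatorname{unc}\to0$.

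Almost surely, each input other than $x_1$ is interior to its cell for every $s$. Its term in $U$ is therefore at least $f^*$, and $\liminf U\ge A$.

For the other direction, fix $r,R>0$. For large $N$, the term of an example $(x,y)$ is at most

$$\sup_{\|x'-x\|<r}f(x',y)+\mathbf 1\{\|x-x_1\|>R\}.$$

Apply the strong law of large numbers, and then let $r\downarrow0$ and $R\to\infty$ along sequences. This gives $\limsup U\le A$. $\square$

## Appendix D Proofs for arbitrary bounds

Fix a bound $B$, a sample $D\in\mathcal Z^n$, an integer $m$ and a nonempty Borel set $\mathcal G\subseteq\mathcal H$. For a finite sequence $W$ of instances, define

$$V_{\mathcal G}(W)=\sup_{h'\in\mathcal G}\Big[\sum_{z\in W}\ell(h',z)-mB(D,h')\Big].$$

This is symmetric in the entries of $W$ and increasing in $\mathcal G$. Directly from the definition,

$$\inf_{h'\in\mathcal G}\ell(h',z)\le V_{\mathcal G}(W,z)-V_{\mathcal G}(W)\le1,\qquad \mathbb E_{W\sim Q^m}V_{\mathcal H}(W)=m\,\rho_m(D,Q). \tag{7}$$

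### D.1 Learned partitions

**Proof of Theorem 4.** We build from the sample a countable list of functions, without reference to $P$ or $h$. We then show that one of them lies above the loss everywhere and has mean close to $a$ or smaller.

*Step 1: the rule.* Let $\mathcal U$ be the countable family of finite maxima of functions $\lambda\mathbf 1_O$, where $\lambda\in[0,1]$ is rational and $O$ belongs to a countable base of $\mathcal Z$. Every lower semicontinuous $[0,1]$-valued function is an increasing limit of members of $\mathcal U$.

For $u\in\mathcal U$, the set $\{h':\ell(h',\cdot)\ge u\}$ is Borel. Indeed, its complement is a finite union of projections of Borel sets $\{(h',z):z\in O,\ \ell(h',z)<\lambda\}$. By regularity, these sets have $\sigma$-compact sections. The Arsenin–Kunugui theorem [26, Theorem 18.18] says that such sets have Borel projections.

A *template* consists of integers $n,m,j,k$, functions $u$ and $v$ with $u,1-v\in\mathcal U$, and rationals $\varepsilon>0$ and $c_1,\dots,c_k$. Given $n+j+k$ examples, split as $(D,W,X_1,\dots,X_k)$, it defines

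$$\mathcal G=\{h':\ell(h',\cdot)\ge u,\ \ \ell(h',X_i)\ge c_i\text{ for }i\le k\},$$

$$\chi(z)=\min\big\{1,\ \max\{V_{\mathcal G}(W,z)-V_{\mathcal G}(W)+\varepsilon,\ v(z)\}\big\}.$$

Here $V$ uses the bound $B_n$. If $\mathcal G$ is empty, we put $\chi=1$.

There are countably many templates. Assign to each of them infinitely many blocks of sample positions, with all blocks disjoint. List the resulting functions as $\chi_1,\chi_2,\dots$. Let $s=s(N)$ be the largest integer such that $(s+1)^s\le1+\ln N$ and $\chi_1,\dots,\chi_s$ use only the first $\lfloor\sqrt N\rfloor$ examples. Then $s\to\infty$. Let $\Gamma_N$ be the partition generated by $\lfloor s\chi_1\rfloor,\dots,\lfloor s\chi_s\rfloor$.

*Step 2: reduction to one block.* Fix $P,h,a,n$ as in the theorem and a rational $\varepsilon>0$. Put $f=\ell(h,\cdot)$. We will find a template for which, with positive probability,

$$\chi\ge f\text{ everywhere}\quad\text{and}\quad\mathbb E_P\chi\le a+4\varepsilon . \tag{8}$$

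The blocks are independent, so almost surely some $\chi_i$ then satisfies (8). Once $s\ge i$, we have $U(S_N,\Gamma_N,h)\le\mathbb E_{P_{S_N}}\chi_i+1/s$. Each $\chi_i$ depends on finitely many examples, so the strong law gives $\limsup U\le a+4\varepsilon$. The theorem follows by letting $\varepsilon\downarrow0$.

*Step 3: an increment with small mean.* By Lemma A.1(b), for some $m$ the event

$$\{B_n(D,h)\le a,\ \ \rho_m(D,P)\le\varepsilon\}$$

has positive probability. From now on, condition $D$ on this event.

Write $f=\max(f_1,f_2)$, with $f_1$ lower and $f_2$ upper semicontinuous. Choose $u_k\in\mathcal U$ with $u_k\uparrow f_1$. Choose $v\ge f_2$ with $1-v\in\mathcal U$ and $\mathbb E_P(v-f_2)\le\varepsilon$. Put $q=\varepsilon\lfloor f/\varepsilon\rfloor$. Let $W_1,\dots,W_m,X_1,X_2,\dots$ be i.i.d. from $P$ and independent of $D$. Define

$$\mathcal G_k=\{h':\ell(h',\cdot)\ge u_k,\ \ \ell(h',X_i)\ge q(X_i)\text{ for }i\le k\}.$$

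These sets decrease and contain $h$. So $V_k:=V_{\mathcal G_k}$ decreases to a limit $V_\infty$, and $V_\infty(\emptyset)\ge-ma$. By (7), $\mathbb EV_\infty(W_{1:m})\le m\varepsilon$. Telescoping, we find $j<m$ with

$$\mathbb E\big[V_\infty(W_{1:j+1})-V_\infty(W_{1:j})\big]\le a+\varepsilon .$$

Put $W=W_{1:j}$ and

$$\psi_k(z)=V_k(W,z)-V_k(W),\qquad \xi_k=V_k(W)-V_\infty(W)\ge0 .$$

By bounded convergence, $\mathbb E\xi_k\to0$ and $\lim_k\mathbb E\int\psi_k\,dP\le a+\varepsilon$.

*Step 4: the increment dominates the loss.* For $k'\ge k$ and every $z$,

$$\psi_{k'}(z)\le V_k(W,z)-V_\infty(W)=\psi_k(z)+\xi_k . \tag{9}$$

By (7), $\psi_{k'}\ge u_{k'}$. Letting $k'\to\infty$ gives $f_1\le\psi_k+\xi_k$ everywhere. Let $\bar\xi_k$ be the average of $\xi_k$ over $X_{k+1},X_{k+2},\dots$. Since $\psi_k$ does not depend on these variables,

$$f_1\le\psi_k+\bar\xi_k\quad\text{everywhere}. \tag{10}$$

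By (7) again, $\psi_{k+1}(X_{k+1})\ge q(X_{k+1})$. With (9), this gives $(q-\psi_k)_+(X_{k+1})\le\xi_k$. The point $X_{k+1}$ is independent of $\psi_k$, so $\mathbb E\int(q-\psi_k)_+\,dP\to0$. Thus $Y_k=\int\max(\psi_k,q)\,dP$ satisfies $\limsup_k\mathbb EY_k\le a+\varepsilon$.

By Markov's inequality, $\limsup_k\Pr(Y_k>a+2\varepsilon)<1$ and $\Pr(\bar\xi_k>\varepsilon)\to0$. So for some $k$, the event

$$\{Y_k\le a+2\varepsilon,\ \ \bar\xi_k\le\varepsilon\}$$

has positive probability. It depends only on $(D,W,X_{1:k})$. Since $q$ takes finitely many rational values, we can also fix the values $c_i=q(X_i)$ and keep positive probability. Together with $u=u_k$, this specifies a template.

On this event, (10) and $v\ge f_2$ give $\chi\ge f$. Since $f_2\le q+\varepsilon$, we also have

$$\chi\le\max(\psi_k,q)+\varepsilon+(v-f_2).$$

Hence $\mathbb E_P\chi\le a+4\varepsilon$, which proves (8). $\square$

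**Proof of Corollary 2.** For each label $y$, let $S^y$ be the sample with every label replaced by $y$. It is i.i.d. from some distribution $P^y$. Apply the rule of Theorem 4 to $S^y$ to obtain $\Gamma^y$. The hypothesis of that theorem holds for every $a>F(P^y,h)$. Hence

$$U(S^y,\Gamma^y,h)-F(S^y,h)\to0\quad\text{almost surely}.$$

Restricting $\Gamma^y$ to label $y$ gives a partition of the inputs. The difference above is at least the fraction of sample inputs $x$ such that $h(x)=y$ and $h$ is not constant on the cell of $x$.

Take the common refinement of these input partitions. Summing over $y$ shows that the fraction of sample inputs in cells where $h$ is not constant tends to zero. Now take products with single labels. We have $\epsilon_i(h)=0$ whenever $h$ is constant on the inputs of the cell, and $\epsilon_i(h)\le1$ always. $\square$

### D.2 Finite samples

**Proof of Theorem 5.** Put $m=n^2$, $D=S_{1:n}$, $Q=P_S$ and $V=V_{\mathcal H}$.

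*Step 1: the good event.* Draw a sequence $J$ of $n$ independent uniform indices in $\{1,\dots,N\}$. Lemma A.1(a), applied to $Q$, gives $\Pr(\rho_m(S_J,Q)>2/n)\le3\delta$. The indices are distinct with probability at least $3/4$. Given this, $(S_J,Q)$ has the same law as $(D,Q)$. Hence $\rho_m(D,Q)\le2/n$ with probability at least $1-4\delta$. Fix such an $S$ and any $h$.

*Step 2: a function above the loss.* For a sequence $T$ of $t<m$ points, put

$$\phi_T(z)=\mathbb E_{W\sim Q^{m-t-1}}\big[V(T,W,z)-V(T,W)\big]\in[0,1].$$

Start with the empty sequence $T_0$. Let $T_{t+1}=(T_t,z_{t+1})$, where $z_{t+1}$ maximizes $\ell(h,\cdot)-\phi_{T_t}$ over $\mathcal Z_0$. Call the maximum $M_t$. Put $G_t=\mathbb E_{W\sim Q^{m-t}}V(T_t,W)$. Then $G_{t+1}-G_t=\phi_{T_t}(z_{t+1})-\mathbb E_Q\phi_{T_t}$, and therefore

$$\sum_{t<m}\big(M_t+\mathbb E_Q\phi_{T_t}\big)=\sum_{t=1}^m\ell(h,z_t)-V(T_m)+G_0\le mB(D,h)+m\rho_m(D,Q).$$

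So for some $t$, writing $T=T_t$, $\phi=\phi_T$ and $M=M_t$,

$$\ell(h,\cdot)\le\phi+M\text{ on }\mathcal Z_0,\qquad\mathbb E_Q\phi+M\le B(D,h)+2/n . \tag{11}$$

*Step 3: compression.* Let $r=\lceil b/\varepsilon^2\rceil$ and draw $A\sim Q^{rm}$. Let $\hat\phi(z)$ be the average of $V(T,W,z)-V(T,W)$ over all subsequences $W$ of $A$ of length $m-t-1$. If this length is zero, then $\hat\phi=\phi$.

Hoeffding [27] showed that a U-statistic of order $s$ on $l$ points, with kernel in $[0,1]$, deviates from its mean by more than $\varepsilon$ with probability at most $2e^{-2\lfloor l/s\rfloor\varepsilon^2}$. Since $2^{b+1}e^{-2r\varepsilon^2}<1$, some $A$ satisfies $|\hat\phi-\phi|\le\varepsilon$ on $\mathcal Z_0$.

Let $I$ consist of the first $n$ positions and the positions used by $A$. Let $\sigma$ list the multiplicity in $A$ of each position in $I$, in unary, followed by $T$ at $b$ bits per point. Then $|I|\le2rm$ and $|\sigma|\le4rm$. From $(S_I,\sigma)$ the decoder recovers $D$, $T$ and the multiset $A$. It returns the partition generated by $z\mapsto\lfloor\hat\phi(\pi z)/\varepsilon\rfloor$. On malformed strings it returns the trivial partition.

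*Step 4: the value of the bound.* The resolution assumption gives $|\phi(z)-\phi(\pi z)|\le\varepsilon$. If $z$ and $z'$ lie in the same cell, then

$$\ell(h,z')\le\phi(\pi z')+M+\varepsilon\le\hat\phi(\pi z)+M+3\varepsilon\le\phi(z)+M+5\varepsilon .$$

Take the supremum over $z'$ and average over $z\in S$. By (11), $U\le B(D,h)+2/n+5\varepsilon$. Finally,

$$L\le2rm\ln\frac{eN}{2rm}+10rm+\ln\frac1\delta,\qquad rm\le\frac{2n^2b}{\varepsilon^2}.$$

So the assumed size of $N$ gives $\operatorname{unc}(I,\sigma)\le\varepsilon$. $\square$

**Proof of Theorem 6.** Let $r=2^{b/4}$, $q=r^2$ and $\mathcal Z=\mathbb F_q^2$, and let $P$ be uniform. Fix $r$ directions, and call a line *admissible* if it has one of them. Put $M=\lfloor n^2/(256\ln(2/\delta))\rfloor\ge1$. A model $h$ is a union of at most $M$ admissible lines, and $\ell(h,z)=\mathbf 1\{z\in h\}$. Let $B=1/4$ if no two entries of the sample lie on a common admissible line, and $B=1$ otherwise.

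*Validity.* Let $Q$ be any distribution. If $Q(h)\le1/4$ for all $h$, the bound never fails. Otherwise fix $h$ with $Q(h)>1/4$, and split it into $M$ disjoint pieces, each inside an admissible line. Except with probability $e^{-n/32}\le\delta/2$, the number $t$ of examples in $h$ is at least $n/8$. Given $t$, Maclaurin's inequality shows that they fall in distinct pieces with probability at most

$$e^{-t(t-1)/(2M)}\le e^{-n^2/(256M)}\le\delta/2 .$$

So $B=1$ with probability at least $1-\delta$.

*The value under $P$.* Two uniform points lie on a common admissible line with probability at most $r/q=1/r$. Hence $B=1/4$ with probability at least $1-n^2/r\ge1-\delta$.

*Sets that contain many lines.* Let $\mathcal C\subseteq\mathcal Z$ have $P(\mathcal C)=p\le3/4$. Let $\alpha_i$ be the fraction of lines in direction $i$ that lie inside $\mathcal C$. The lines through a uniform point in two different directions are independent. So the spaces of mean-zero functions that are constant along each direction are mutually orthogonal. Bessel's inequality for $\mathbf 1_{\mathcal C}-p$ gives

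$$\sum_i\alpha_i(1-p)^2\le p(1-p),\qquad\text{hence}\qquad\sum_i\alpha_i\le3 .$$

A union of $M$ independent uniform admissible lines therefore lies in $\mathcal C$ with probability at most $(3/r)^M\le2^{-bM/8}$.

*Counting.* Fix $S$ for which all the inequalities (3) hold. Suppose that $\operatorname{LR}(S,h)<3/4$, as witnessed by $(I,\sigma)$. Let $\mathcal C$ be the union of the cells that meet $h$. Then $h\subseteq\mathcal C$ and $P_S(\mathcal C)=U$, so $P(\mathcal C)<3/4$ by (3). Also $L\le2N$, since $\operatorname{unc}<1$.

By (4), at most $e^{2N}$ triples $(I,\sigma,\mathcal C)$ have $L\le2N$. So a random model has $\operatorname{LR}<3/4$ with probability at most $e^{2N}2^{-bM/8}$. This is less than 1 when $N\le cn^2b/\ln(2/\delta)$. $\square$

## References

[1] H. Xu, S. Mannor. Robustness and generalization. *Machine Learning* 86, 2012.

[2] K. Kawaguchi, Z. Deng, K. Luh, J. Huang. Robustness implies generalization via data-dependent generalization bounds. ICML, 2022.

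[3] K. Than, D. Phan, G. Vu. Gentle local robustness implies generalization. arXiv:2412.06381.

[4] N. Littlestone, M. Warmuth. Relating data compression and learnability. Manuscript, 1986.

[5] K. Than, D. Phan. Non-vacuous generalization bounds for deep neural networks without any modification to the trained models. arXiv:2503.07325.

[6] M. Bazinet, V. Zantedeschi, P. Germain. Bound to disagree: generalization bounds via certifiable surrogates. arXiv:2602.23128.

[7] V. Nagarajan, J. Z. Kolter. Uniform convergence may be unable to explain generalization in deep learning. NeurIPS, 2019.

[8] M. Gastpar, I. Nachum, J. Shafer, T. Weinberger. Fantastic generalization measures are nowhere to be found. ICLR, 2024; and Which algorithms have tight generalization bounds? arXiv:2410.01969.

[9] S. Bubeck, M. Sellke. A universal law of robustness via isoperimetry. NeurIPS, 2021.

[10] A. Ng. Feature selection, $L_1$ vs. $L_2$ regularization, and rotational invariance. ICML, 2004.

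[11] Z. Li, Y. Zhang, S. Arora. Why are convolutional nets more sample-efficient than fully-connected nets? ICLR, 2021.

[12] E. Abbe, E. Boix-Adserà. On the non-universality of deep learning: quantifying the cost of symmetry. NeurIPS, 2022.

[13] F. Barthe, D. Cordero-Erausquin, M. Ledoux, B. Maurey. Correlation and Brascamp–Lieb inequalities for Markov semigroups. *International Mathematics Research Notices*, 2011.

[14] M. Talagrand. Closed convex hull of set of measurable functions, Riemann-measurable functions and measurability of translations. *Annales de l'Institut Fourier* 32, 1982.

[15] T. Adams, A. Nobel. Uniform approximation and bracketing properties of VC classes. arXiv:1007.4037.

[16] R. van Handel. The universal Glivenko–Cantelli property. arXiv:1009.4434.

[17] R. Rubinfeld, A. Vasilyan. Testing distributional assumptions of learning algorithms. STOC, 2023.

[18] A. Gollakota, A. Klivans, P. Kothari. A moment-matching approach to testable learning and a new characterization of Rademacher complexity. STOC, 2023.

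[19] S. Dughmi, A. F. Pour. Relatively smart: a new approach for instance-optimal learning. arXiv:2603.01346.

[20] M. Bun, R. Desai, R. Ferreira Pinto Jr. Testing distributions against bounded distinguishers. arXiv:2607.15645.

[21] A. Blum, J. Langford. PAC-MDL bounds. COLT, 2003.

[22] A. Rakhlin, O. Shamir, K. Sridharan. Relax and randomize: from value to algorithms. NeurIPS, 2012.

[23] J. Balogh, R. Morris, W. Samotij. Independent sets in hypergraphs. *Journal of the AMS* 28, 2015; and D. Saxton, A. Thomason. Hypergraph containers. *Inventiones Mathematicae* 201, 2015.

[24] N. Alon, D. Haussler, E. Welzl. Partitioning and geometric embedding of range spaces of finite Vapnik–Chervonenkis dimension. SoCG, 1987.

[25] V. Vapnik, A. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and its Applications* 16, 1971.

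[26] A. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.

[27] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58, 1963.
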